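\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{threeparttable}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\unadj}{\mathrm{unadj}}
\newcommand{\la}{\ell_\alpha}
\newcommand{\lb}{\ell_\beta}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{Sample-Size Gain From Covariate Adjustment at Any Effect Size in Clinical Trials with Binary Endpoints}
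\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Covariate adjustment allows a randomized trial to reach its conclusion with fewer participants.
For binary endpoints, Hammerschmied, Stock and Schnuerch recently gave an identity for the largest first-order variance reduction.
Read as a saving in sample size, their identity applies to effects close to the null value, and it can be far off otherwise.
We extend it to all effect sizes, any number of arms and arbitrary covariates.
For a convex null hypothesis on the marginal risks, we give a finite-dimensional formula $N$ such that the smallest sample size of any test with level $\alpha$ and power $1-\beta\geq1/2$ lies between $(1-\delta_\alpha)N$ and $N+1$.
Here $\delta_\alpha$ is explicit, tends to zero with $\alpha$, and depends on neither the power nor the data-generating mechanism.
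For arbitrary estimands, a single confidence region with finite-sample coverage attains the optimal sample size as $\alpha\to0$, without knowledge of the mechanism.
The first-order identity is the small-effect limit of the new one.
We also characterize when the gain vanishes.
For the test of no effect at fixed power, the limiting saving is zero exactly when the first-order gain for the marginal odds ratio is zero, whichever scale is used to state the hypothesis.
\end{abstract}

\section{Introduction}

A main reason to adjust for baseline covariates in a randomized trial is to reduce the number of participants needed.
The reduction is usually computed from a ratio of asymptotic variances, which semiparametric theory supplies \citep{Tsiatis2008,Zhang2008}.
Extending a result of \citet{Moore2009}, \citet[Proposition~1]{HSS2026} put this ratio in closed form for two arms and any differentiable function of the marginal risks.
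They call the resulting variance reduction the precision-gain potential, and they name its first-order character as a limitation.

The step from variance to sample size rests on a normal approximation around the true law.
A valid test, however, must control its error at null laws, and these need not be near the true law.
With binary endpoints the difficulty is easy to see.
The risk difference, risk ratio and odds ratio have different precision-gain potentials, although they define the same hypothesis of no effect.
The three numbers cannot all be the saving for that hypothesis.

Related work refines first-order theory in other respects.
\citet{Mou2022} and \citet{Kelley2026} study finite-sample and higher-order terms of the mean squared error.
\citet{Kato2022} obtain error exponents for treatment selection with covariates as the effect tends to zero.
In general testing theory, optimal exponents at fixed alternatives go back to \citet{Hoeffding1965}, with an extension beyond finite sample spaces by \citet{Tusnady1977}.
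\citet{Ram2026} identify the Stein and Bahadur exponents for general composite nulls.
These are limits at a fixed alternative.
Nonasymptotic characterizations of sample size, such as those of \citet{Goldenshluger2015} and \citet{Pensia2024}, hold up to constant factors.
That is too coarse here, because the gain from adjustment is itself a constant factor.

This article determines the optimal sample size, with and without adjustment, up to a factor that tends to one with decreasing significance level, uniformly over data-generating mechanisms and powers of at least one half.
To our knowledge, no such result was available.
We first state the identity and its error bound for convex null hypotheses.
We then treat arbitrary estimands and remove the need to know the mechanism.
Next, we recover the formula of \citet{HSS2026} as a limit and characterize the absence of gain.
A worked example closes the development.

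Several ingredients are borrowed.
Our tests multiply nonnegative augmented estimating functions, as do those of \citet{WaudbySmith2024}.
Such functions are e-variables, whose duality with information projections is due to \citet{Grunwald2024} and, in full generality, \citet{Larsson2025}.
For the type~II error of their products, see also \citet{Forre2026}.
The lower bound passes through a law intermediate between null and alternative, as in \citet{Blahut1974}.
It becomes uniform because, in a randomized trial with binary outcomes, the projection of every law onto the null hypothesis is itself a null law and has a bounded likelihood ratio.

\section{Motivating Example}
\label{sec:example}

Write $p_a(X)$ for the conditional risk in arm $a$ and $\mu_a=\E\{p_a(X)\}$ for the marginal risk.
For any vector $m$ of risks, put $m_{a1}=m_a$ and $m_{a0}=1-m_a$.

Example I is that of \citet[Section~2]{HSS2026}.
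Allocation is equal, $X$ is Bernoulli with mean $0.85$, $\logit p_0(X)=0.25+3.3X$, and $p_1(X)=1-p_0(X)$.
Treatment lowers the risk, so suppose the trial is to show that the risk ratio is below one.
The precision-gain potential for the risk ratio is $10.6\%$.

Nevertheless, adjustment cannot save a single participant, at any level and any power.
Let $P$ be the true law and define $Q$ by $dQ/dP=1/(2\mu_{AY})$.
Since $p_1=1-p_0$, the covariate has the same distribution in both arms under $Q$.
Both marginal risks equal $1/2$, so $Q$ is a null law.
The Neyman--Pearson test of $Q$ against $P$ rejects when few participants have $A_i=Y_i$.
Under any null law with risks $m_1\geq m_0$, this count is binomial with success probability $(1+m_1-m_0)/2\geq1/2$.
The test is therefore valid for the whole null hypothesis and most powerful at $P$, and it does not use $X$.

In Example II, allocation is again equal, and the covariate sorts participants into three groups.
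Their risks $(p_1,p_0)$ are $(1,0)$, $(1,1)$ and $(0,0)$, and their probabilities are $0.70$, $0.15$ and $0.15$.
Now adjustment helps, but by less than half of what any of the three first-order values suggests (Table~\ref{tab:intro}).

\begin{table}[ht]
\centering
\begin{threeparttable}
\caption{First-order gain and optimal sample-size saving for the test of no effect}
\label{tab:intro}
\begin{tabular}{lrrrr}
\toprule
& \multicolumn{3}{c}{Relative precision-gain potential} & \\
\cmidrule(lr){2-4}
& Risk difference & Risk ratio & Odds ratio & Saving \\
\midrule
Example I & $0\%$ & $10.6\%$ & $0\%$ & $0\%$ \\
Example II & $58.8\%$ & $53.0\%$ & $58.8\%$ & $22.4\%$ \\
\bottomrule
\end{tabular}
\begin{tablenotes}
\footnotesize\item \textit{Note.} The saving in Example II is the limit as $\alpha\to0$ at fixed power; see Section~\ref{sec:illustration}.
\end{tablenotes}
\end{threeparttable}
\end{table}

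\section{Potential Sample-Size Gain From Covariate Adjustment}
\label{sec:identity}

The trial has $K\geq2$ arms $a\in\{0,\ldots,K-1\}$ with known allocation probabilities $\pi_a>0$.
We observe independent copies $O_1,\ldots,O_n$ of $O=(X,A,Y)$, where $Y\in\{0,1\}$ and $X$ takes values in any space with a countably generated $\sigma$-field.
A \emph{trial law} is a law of $O$ under which $A$ has distribution $\pi$ and is independent of $X$.
We fix a trial law $P$, with conditional risks $p(X)=\{p_a(X)\}_a$ and marginal risks $\mu\in(0,1)^K$.
Expectations without a subscript refer to $P$.

A null hypothesis is a set $\cM\subseteq[0,1]^K$ of marginal risks.
Let $\cQ(\cM)$ be the set of all trial laws whose marginal risks lie in $\cM$, with no restriction on the covariate distribution or the risk functions.
Let $n^\star_\adj$ be the smallest $n$ for which some possibly randomized test has level $\alpha$ over $\cQ(\cM)$ and power at least $1-\beta$ at $P$.
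Define $n^\star_\unadj$ in the same way for tests that ignore the covariates.
The quantity of interest is the saving $1-n^\star_\adj/n^\star_\unadj$.
Throughout,
\[
\la=\log(1/\alpha),\qquad \lb=\log(1/\beta).
\]

\subsection{The Sample-Size Identity for Convex Null Hypotheses}

Suppose that $\cM$ is closed and convex, excludes $\mu$, and contains a point $m^\circ\in(0,1)^K$.
This covers one-sided hypotheses on the risk difference and risk ratio with any nontrivial margin, the hypothesis of no effect on any scale, and the global null of a multi-arm trial.
Put
\[
M=\max_{a,y}\frac1{\pi_am^\circ_{ay}},\qquad h(\lambda)=\max_{m\in\cM}\lambda\cdot m .
\]
For two equally allocated arms and the hypothesis of no effect, one may take $M=4$.
For $\lambda\in\R^K$, $\rho>0$ and $z\in[0,1]^K$, define
\[
\Phi_{\lambda,\rho}(z)=\inf_u\ \sum_a\pi_a\left\{\frac{z_a}{(u_a+\lambda_a/\pi_a)^{\rho}}+\frac{1-z_a}{u_a^{\rho}}\right\}.
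\]
The infimum is over $u\in\R^K$ with $u_a>0$, $u_a+\lambda_a/\pi_a>0$ and $\sum_a\pi_au_a\leq1-h(\lambda)$.
It is $+\infty$ if no such $u$ exists.
Finally, let
\begin{equation}
\label{eq:N}
N_\adj=\inf_{\lambda,\rho}\frac{\rho\la+\lb}{-\log\E[\Phi_{\lambda,\rho}\{p(X)\}]},
\qquad
N_\unadj=\inf_{\lambda,\rho}\frac{\rho\la+\lb}{-\log\Phi_{\lambda,\rho}(\mu)},
\end{equation}
where only positive denominators are admitted.
These expressions make sense for all $\la>0$ and $\lb\geq0$.
We write $N_\adj(\cM;\la,\lb)$ when the arguments matter.

\begin{prop}[Sample-Size Identity]
\label{prop:identity}
Let $0<\alpha\leq0.05$ and $0<\beta\leq1/2$, and put
\[
\delta_\alpha=\sqrt{\frac{5(1+\log M)\log\la}{\la}}.
\]
Then
\[
(1-\delta_\alpha)N_\adj\leq n^\star_\adj\leq N_\adj+1,
\]
and the same inequalities hold for $N_\unadj$ and $n^\star_\unadj$.
Moreover,
\[
\left|\left(1-\frac{n^\star_\adj}{n^\star_\unadj}\right)-\left(1-\frac{N_\adj}{N_\unadj}\right)\right|\leq2\delta_\alpha .
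\]
\end{prop}

All proofs are in the Appendix.
As an infimum of affine functions, $\Phi_{\lambda,\rho}$ is concave, and the two formulas in \eqref{eq:N} differ only in the position of the expectation.
The gain thus comes from a gap in Jensen's inequality.
The variance in the first-order identity is the corresponding gap for a quadratic function.

The error $\delta_\alpha$ involves neither $P$ nor $\beta$.
The effect may be arbitrarily small or large, the covariates may have any dimension, and conditional risks may equal zero or one.
The order of $\delta_\alpha$ in the lower bound cannot be improved by more than the factor $\sqrt{\log\la}$ (Section~\ref{app:local}).

The upper bound is attained by a simple test.
Let $\cB(\cM)$ be the class of measurable functions
\begin{equation}
\label{eq:B}
B(x,a,y)=u_a(x)+\frac{\lambda_a\,y}{\pi_a}
\end{equation}
with $\inf B>0$ and $\sum_a\pi_au_a(x)+\lambda\cdot m\leq1$ for all $x$ and all $m\in\cM$.
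Each has mean at most one under every null law.
The test rejects when $\prod_iB(O_i)\geq1/\alpha$, where $\lambda$ is nearly optimal in \eqref{eq:N} and $u(x)$ nearly attains $\Phi_{\lambda,\rho}\{p(x)\}$.
Its power relies on the assumed risk functions, but its level does not.

\subsection{Arbitrary Estimands and Unknown Mechanisms}

Now let $\cM$ be any nonempty subset of $(0,1)^K$ whose closure excludes $\mu$.
An example is $\{m:f(m)\leq t\}$, where the estimand $f$ need not be smooth or have convex level sets.
Define
\[
\overline N_\adj(\cM;\la,\lb)=\sup_{m\in\cM}N_\adj(\{m\};\la,\lb),
\]
and define $\overline N_\unadj$ likewise.

Fix a refining sequence of finite partitions that generates the $\sigma$-field of $X$.
Enumerate as $B_1,B_2,\ldots$ the positive functions \eqref{eq:B} for which $\lambda$ is rational and $u$ is a rational-valued step function on one of these partitions.
Set
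\[
C_{n,\alpha}=\left\{m\in[0,1]^K:\ \prod_{i=1}^nB_k(O_i)<\frac{k(k+1)}{\alpha}\ \text{ for all $k\leq n$ with }B_k\in\cB(\{m\})\right\}.
\]
This region depends on neither $P$, $\cM$ nor $\beta$.
Let $\hat n$ be the smallest $n$ at which $C_{n,\alpha}$ is disjoint from $\cM$ with $P$-probability at least $1-\beta$.

\begin{prop}[Attainment by a Single Confidence Region]
\label{prop:universal}
For every $n$ and every trial law, $C_{n,\alpha}$ covers the marginal risks with probability at least $1-\alpha$.
If $\alpha\to0$, $\beta=\beta(\alpha)\leq1/2$ and $\lb/\la\to r\in[0,\infty)$, then
\[
\lim\frac{\hat n}{\la}=\lim\frac{n^\star_\adj}{\la}=\overline N_\adj(\cM;1,r),
\qquad
\lim\frac{n^\star_\unadj}{\la}=\overline N_\unadj(\cM;1,r).
\]
\end{prop}

Fixed power corresponds to $r=0$, and equal error probabilities to $r=1$.

\section{From Sample-Size Gain to First-Order Precision Gain}

For $c\in\R^K$, the unadjusted and efficient asymptotic variances of $c\cdot\mu$ are
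\[
\nu_\unadj(c)=\sum_a\frac{c_a^2\mu_a(1-\mu_a)}{\pi_a},
\qquad
\nu_\adj(c)=\Var\{c\cdot p(X)\}+\sum_a\frac{c_a^2\,\E[p_a(X)\{1-p_a(X)\}]}{\pi_a}.
\]
With $Z_a=c_a\{p_a(X)-\mu_a\}/\pi_a$, their difference is
\begin{equation}
\label{eq:G}
\cG(c)=\E\left\{\sum_a\pi_a\Bigl(Z_a-\sum_b\pi_bZ_b\Bigr)^2\right\}.
\end{equation}
For two arms and $c=\nabla f(\mu)$, this is the identity of \citet{HSS2026},
\[
\cG(c)=\Var\left\{\sqrt{\pi_0/\pi_1}\,c_1p_1(X)-\sqrt{\pi_1/\pi_0}\,c_0p_0(X)\right\}.
\]
It enters the present theory in two ways: as a limit, and as an exact criterion.

\subsection{The Small-Effect Limit}

\begin{coro}[Recovery of the First-Order Identity]
\label{coro:local}
Let $f$ be differentiable at $\mu$ with gradient $c\neq0$, and let $\cM_\varepsilon=\{m\in(0,1)^K:f(m)\leq f(\mu)-\varepsilon\}$.
For fixed $\la>0$ and $\lb\geq0$, as $\varepsilon\downarrow0$,
\[
\varepsilon^2\,\overline N_\adj(\cM_\varepsilon;\la,\lb)\to2\nu_\adj(c)\bigl(\sqrt{\la}+\sqrt{\lb}\bigr)^2,
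\qquad
1-\frac{\overline N_\adj}{\overline N_\unadj}\to\frac{\cG(c)}{\nu_\unadj(c)}.
\]
The same limits hold for $N_\adj$ and $N_\unadj$ at the null $\{m\in[0,1]^K:c\cdot m\leq c\cdot\mu-\varepsilon\}$.
\end{coro}

The relative precision-gain potential is thus recovered for every estimand to which it applies.

\subsection{When Does Adjustment Save Nothing?}

Away from the small-effect limit, the gradient of the estimand gives way to weights determined by the null risks that are hardest to reject without covariates.

\begin{coro}[Absence of Gain]
\label{coro:zero}
Let $\cM$ be as in Proposition~\ref{prop:identity}, $\la>0$ and $\lb\geq0$.
The function $m\mapsto N_\unadj(\{m\};\la,\lb)$ has a unique maximizer $m^\star$ in $\cM\cap(0,1)^K$.
Put
\[
c^\star_a=\frac{\pi_a(\mu_a-m_a^\star)}{\mu_a(1-\mu_a)}.
\]
Then $N_\adj\leq N_\unadj$, with equality if and only if $\cG(c^\star)=0$.
\end{coro}

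For the usual superiority trial, both the identity and the criterion simplify.

\begin{coro}[The Test of No Effect]
\label{coro:noeffect}
Let $K=2$, $\mu_1>\mu_0$ and $\cM=\{m:m_1\leq m_0\}$.
For fixed $\beta\leq1/2$ and $\alpha\to0$, the ratio $\la/n^\star_\adj$ converges to
\begin{equation}
\label{eq:L}
L_\adj=\sup_{0\leq\gamma\leq1}\ \sup_{0\leq g\leq1-\gamma}
\E\left\{A\log\frac{g(X)+\gamma Y}{\pi_1}+(1-A)\log\frac{1-g(X)-\gamma Y}{\pi_0}\right\},
\end{equation}
where $g$ ranges over measurable functions.
The ratio $\la/n^\star_\unadj$ converges to the mutual information $L_\unadj$ of $A$ and $Y$.
The limiting saving $1-L_\unadj/L_\adj$ is zero if and only if the precision-gain potential for the marginal odds ratio is zero.
\end{coro}

Formula \eqref{eq:L} measures how well the assignment can be predicted from the outcome by a linear probability model with covariate-specific intercept and common slope.
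Of the three effect scales, it is the odds ratio whose first-order gain always signals correctly whether the limiting saving is positive.

\section{Illustrative Application}
\label{sec:illustration}

We evaluate \eqref{eq:L} for Example II, first giving the group with risks $(1,0)$ a general probability $d\in(0,1)$ and each other group probability $(1-d)/2$.
In the first group the best intercept is $(1-\gamma)/2$, and the contribution is $\log(1+\gamma)$.
Each other group contributes zero if $\gamma\leq1/2$ and $\frac12\log\{4\gamma(1-\gamma)\}$ otherwise.
Hence
\[
L_\adj=\max_{1/2\leq\gamma<1}\left[d\log(1+\gamma)+\frac{1-d}2\log\{4\gamma(1-\gamma)\}\right].
\]
For $d=0.7$, this concave function is stationary at $\gamma=3/4$.
Therefore
\begin{align*}
L_\adj&=0.7\log(7/4)+0.15\log(3/4)\approx0.3486,\\
L_\unadj&=0.85\log1.7+0.15\log0.3\approx0.2704,
\end{align*}
and the limiting saving is $22.4\%$.
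The precision-gain potential for the risk difference and the odds ratio is $1/(1+d)$, here $58.8\%$.
As $d\to1$, that value stays above one half.
The limiting saving tends to zero, because $L_\adj\leq\log2$ and $L_\unadj\to\log2$.

\section{Discussion}

The first-order identity describes the benefit of adjustment near the null value.
Proposition~\ref{prop:identity} describes it at every distance, over all valid tests, and with an error bound that is the same for all mechanisms.
Like its predecessor, the new identity depends on the mechanism only through the distribution of the conditional risks.
It can therefore be evaluated along the calibration paths of \citet{HSS2026}.

There are three limitations.
First, $\delta_\alpha$ decreases slowly and exceeds one at conventional levels.
For $\alpha=0.025$ and $\beta=0.2$, our proof gives only $N_\adj/5\leq n^\star_\adj\leq N_\adj+1$.
Second, the uniform bound requires a convex null and a test tailored to $P$.
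Proposition~\ref{prop:universal} needs neither, but its convergence is for fixed $P$, and the region is meant to establish attainability rather than for routine use.
Third, we have assumed simple randomization and complete data.
Corresponding identities for stratified designs and for missing outcomes are natural next steps.

\newpage
\appendix
\section*{Appendix}

We write $\KL$ for Kullback--Leibler divergence and $\kl$ for its value between two Bernoulli laws.
Four standard results are used.
\begin{itemize}
\item \emph{Gibbs' principle.} For bounded measurable $W$, $\log\E_Qe^W=\max_R\{\E_RW-\KL(R\|Q)\}$.
\item \emph{The theorem of \citet{Komlos1967}.} A bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere.
\item \emph{The minimax theorem} \citep{Fan1953}. If a real function is convex and lower semicontinuous in its first argument, on a compact convex set, and concave in its second, on a convex set, then the minimum over the first and the supremum over the second may be interchanged.
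\item \emph{Fenchel duality} \citep[Theorem~31.1]{Rockafellar1970}. If $v$ is bounded and concave on $[0,1]^K$ and the closed convex set $\cM$ meets $(0,1)^K$, then some $\lambda$ satisfies $\sup_{m\in[0,1]^K}\{v(m)-\lambda\cdot m\}+h(\lambda)=\sup_{\cM}v$.
\end{itemize}
The unadjusted problem is the adjusted problem for a constant covariate.
We therefore prove statements for $N=N_\adj$ and $n^\star=n^\star_\adj$ only.

\section{Potential Sample-Size Gain}

\subsection{Preliminaries}

Let $\cM$ be as in Proposition~\ref{prop:identity}, and write $\cB=\cB(\cM)$ and $\cQ=\cQ(\cM)$.
Both sets are convex, and $\cB$ contains the constant one.
For $B$ of the form \eqref{eq:B},
\begin{equation}
\label{eq:valid}
\sum_a\pi_au_a(x)+\lambda\cdot m=\sum_{a,y}\pi_am_{ay}B(x,a,y).
\end{equation}
Taking $m=m^\circ$ shows that $B\leq M$ on $\cB$.
If $B\in\cB$ and $Q\in\cQ$ has marginal risks $m$, then $\E_QB=\E_Q\{\sum_a\pi_au_a(X)\}+\lambda\cdot m\leq1$.

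For fixed $\lambda$ and $\rho$, the infimum of $\E B^{-\rho}$ over $B\in\cB$ with coefficient $\lambda$ equals $\E[\Phi_{\lambda,\rho}\{p(X)\}]$.
It is no smaller, by conditioning on $X$.
For the reverse inequality, take a dense sequence in the set of admissible vectors $u$, let $u(x)$ be the best of the first $j$ of them at $z=p(x)$, and apply dominated convergence as $j\to\infty$.
Thus
\begin{equation}
\label{eq:dual}
N=\inf\left\{\frac{\rho\la+\lb}{-\log\E B^{-\rho}}:\ B\in\cB,\ \rho>0,\ \E B^{-\rho}<1\right\}.
\end{equation}
Since $B\leq M$, we have $N\geq\la/\log M$.
Also $N<\infty$.
Indeed, choose $c$ with $c\cdot\mu>h(c)$.
For small $\tau>0$, the function $B=1+\tau\{c_Ay/\pi_A-h(c)\}$ lies in $\cB$ and has $\E\log B>0$, so $\E B^{-\rho}<1$ for small $\rho$.

Finally, $N(\cM;\la,\lb)=\la N(\cM;1,\lb/\la)$.
The map $r\mapsto N(\cM;1,r)$ is an infimum of increasing affine functions.
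It is therefore concave, nondecreasing and upper semicontinuous, and hence continuous on $[0,\infty)$.

\subsection{Two Duality Lemmas}

The first lemma is a form of the duality of \citet{Larsson2025} for the present model.
We give a direct proof because we need the projection to belong to $\cQ$.

\begin{lemma}[Projection With Bounded Likelihood Ratio]
\label{lem:projection}
Let $R$ be any law of $O$, not necessarily a trial law.
There is $Q\in\cQ$ with $R\ll Q$, $dR/dQ\leq M$ and
\[
\KL(R\|Q)=\min_{Q'\in\cQ}\KL(R\|Q')=\sup_{B\in\cB}\E_R\log B .
\]
\end{lemma}

\begin{proof}
Gibbs' principle gives $\E_R\log B\leq\KL(R\|Q')$ for all $B\in\cB$ and $Q'\in\cQ$.
It suffices to find $Q\in\cQ$ with $dR/dQ\leq M$ and $\KL(R\|Q)\leq\sup_B\E_R\log B$.

\emph{Step 1: existence.}
Take densities with respect to the product of the covariate law $R_X$ and counting measure on the pairs $(a,y)$.
The density $r$ of $R$ is at most one.
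Let $\mathcal D$ be the convex set of densities of those laws in $\cQ$ that have one.
It contains $q^\circ(x,a,y)=\pi_am^\circ_{ay}\geq1/M$.
Since $\E_Rq\leq1$ on $\mathcal D$, the number $S=\sup_{\mathcal D}\E_R\log q$ is finite.

Take a maximizing sequence $q_j$.
By Koml\'os' theorem and concavity of the logarithm, we may assume that $q_j\to q_\infty$ almost everywhere.
Passing to a subsequence, the marginal risks converge to some $m\in\cM$.
The bound $\E_Rq_j\leq1$ makes $(\log q_j)^+$ uniformly integrable under $R$, so Fatou's lemma gives $\E_R\log q_\infty\geq S$.

The limit may have lost mass, which we restore.
It satisfies $\sum_yq_\infty(x,a,y)=\pi_aw(x)$ for some function $w$.
By Fatou's lemma,
\[
d_{ay}=\pi_am_{ay}-\int q_\infty(x,a,y)\,dR_X(x)\geq0,
\qquad
\sum_yd_{ay}=\pi_a\Bigl(1-\int w\,dR_X\Bigr).
\]
Hence $q(x,a,y)=q_\infty(x,a,y)+d_{ay}$ is the density of a trial law $Q$ with marginal risks $m$.
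It lies in $\mathcal D$ and attains $S$.
In particular, $q>0$ almost surely under $R$.

\emph{Step 2: boundedness.}
Put $B^\star=r/q$, with value zero where $r=0$, so that $B^\star=dR/dQ$.
For $q'\in\mathcal D$ and $0<\tau\leq1/2$, optimality gives
\[
\E_R\bigl[\tau^{-1}\log\{1+\tau(q'/q-1)\}\bigr]\leq0 .
\]
The integrand is at least $-2\log2$ and increases to $q'/q-1$ as $\tau\downarrow0$.
Therefore
\begin{equation}
\label{eq:evar}
\int B^\star q'\leq1\qquad\text{for all }q'\in\mathcal D .
\end{equation}
Take $q'=q^\circ\mathbf 1_E(x)/R_X(E)$ for any covariate set $E$ with $R_X(E)>0$.
It follows that $\sum_{a,y}\pi_am^\circ_{ay}B^\star(x,a,y)\leq1$ almost everywhere, and so $B^\star\leq M$.

\emph{Step 3: domination by a function of the form \eqref{eq:B}.}
For $m\in[0,1]^K$, let $v(m)$ be the supremum of $\int B^\star q'$ over densities of trial laws with marginal risks $m$.
This function is concave, takes values in $[0,M]$, and is at most one on $\cM$ by \eqref{eq:evar}.
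Fenchel duality gives $\lambda$ with $v(m)-\lambda\cdot m\leq1-h(\lambda)$ on $[0,1]^K$.
Define
\[
u_a(x)=\max_{y\in\{0,1\}}\{B^\star(x,a,y)-\lambda_ay/\pi_a\}.
\]
Apply the last inequality to the trial law in which $X\sim R_X(\cdot\mid E)$ and $Y$ is a maximizer in this display.
As $E$ is arbitrary, $\sum_a\pi_au_a(x)\leq1-h(\lambda)$ almost everywhere.
On the exceptional null set, replace $u$ by its value at a nonexceptional point.
The function $B=u_a(x)+\lambda_ay/\pi_a$ is then nonnegative and dominates $B^\star$ almost everywhere.
For $0<\tau<1$, we have $(1-\tau)B+\tau\in\cB$ and
\[
\E_R\log\{(1-\tau)B+\tau\}\geq\log(1-\tau)+\KL(R\|Q).
\]
Let $\tau\downarrow0$.
\end{proof}

\begin{lemma}[An Intermediate Law]
\label{lem:intermediate}
Let $\la>0$, $\lb\geq0$, and let $t>0$ be real.
Then $t\leq N$ if and only if there are a law $R$ and $Q\in\cQ$ with
\begin{equation}
\label{eq:pair}
\KL(R\|Q)\leq\la/t,\qquad \KL(R\|P)\leq\lb/t .
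\end{equation}
In that case $Q$ can be chosen with $dR/dQ\leq M$.
\end{lemma}

\begin{proof}
Let $\mathcal R=\{R:\KL(R\|P)\leq\lb/t\}$.
The densities $dR/dP$ form a closed, convex and uniformly integrable subset of $L^1(P)$, which is therefore weakly compact.
Since $\log B$ is bounded, $\E_R\log B$ is affine and weakly continuous in $R$.
It is concave in $B$.
Lemma~\ref{lem:projection} and the minimax theorem give
\[
\min_{R\in\mathcal R}\min_{Q\in\cQ}\KL(R\|Q)
=\sup_{B\in\cB}\min_{R\in\mathcal R}\E_R\log B
=\sup_{B\in\cB}\sup_{\rho>0}\frac{-\log\E B^{-\rho}-\lb/t}{\rho}.
\]
For $\lb>0$, the last equality is Lagrange duality with multiplier $1/\rho$, followed by Gibbs' principle.
Here $R=P$ is strictly feasible, and multiplier zero is the limit $\rho\to\infty$.
For $\lb=0$, it follows from Jensen's inequality and the limit $\rho\downarrow0$.

The right-hand side is at most $\la/t$ exactly when $-t\log\E B^{-\rho}\leq\rho\la+\lb$ for all $B$ and $\rho$.
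By \eqref{eq:dual}, this means $t\leq N$.
The final assertion follows from Lemma~\ref{lem:projection}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:identity} (Sample-Size Identity)}

\begin{proof}
\emph{Upper bound.}
Let $n=\lfloor N\rfloor+1$, and choose $B$ and $\rho$ whose ratio in \eqref{eq:dual} is below $n$.
Reject when $\prod_iB(O_i)\geq1/\alpha$.
By Markov's inequality, the level is at most $\alpha$ and the type~II error is at most $e^{\rho\la}(\E B^{-\rho})^n\leq\beta$.

\emph{Lower bound.}
Write $\delta=\delta_\alpha$ and $H=1+\log M$.
We may assume $\delta<1$.
Note that $H>2$ because $M\geq2K\geq4$, and that $\la>e$.
Suppose a test $T\in[0,1]$ meets both error requirements with $n\leq(1-\delta)N$.
Take $R$ and $Q$ from Lemma~\ref{lem:intermediate} with $t=N$, and put $W=dR/dQ\leq M$.
Let $\eta$ be the rejection probability of $T$ when the observations are independent with law $R$.

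We first show that $\eta$ is small.
For $s>0$ and $0\leq w\leq M$,
\[
w^{1+s}-1-(1+s)(w-1)\leq s(1+s)M^s\,(w\log w-w+1).
\]
Indeed, both sides and their first derivatives vanish at $w=1$, and the second derivatives are ordered on $(0,M]$.
Taking expectations under $Q$ and using $(1+s)M^s\leq e^{sH}$ gives
\[
\log\E_QW^{1+s}\leq se^{sH}\KL(R\|Q)\leq se^{sH}\la/N .
\]
Since $T$ has level $\alpha$ at $Q$, H\"older's inequality yields
\[
\eta\leq\alpha^{s/(1+s)}\bigl(\E_QW^{1+s}\bigr)^{n/(1+s)}
\leq\exp\left[-\frac{s\la}{1+s}\bigl\{1-(1-\delta)e^{sH}\bigr\}\right].
\]
Choose $s=\delta/(2H)\leq1/4$.
Then $(1-\delta)e^{sH}\leq1-\delta/2$, and
\[
\eta\leq\exp\{-\la\delta^2/(5H)\}=1/\la .
\]

Now let $\beta'\leq\beta$ be the type~II error of $T$.
By data processing, and because the binary entropy of $\eta$ is at most $\eta\log(e/\eta)$,
\[
(1-\delta)\lb\geq n\KL(R\|P)\geq\kl(1-\eta,\beta')\geq(1-\eta)\lb-\eta\log(e/\eta).
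\]
Since $\lb\geq\log2$ and $\log\la>1$, this implies
\[
\delta\leq\frac1{\la}+\frac{1+\log\la}{\la\log2}\leq\frac{4\log\la}{\la}=\frac{4\delta^2}{5H}<\delta,
\]
a contradiction.

\emph{The saving.}
Both $n^\star_\adj/n^\star_\unadj$ and $N_\adj/N_\unadj$ lie in $(0,1]$, so again assume $\delta<1$.
As $1/N\leq(\log M)/\la\leq\delta$, we have $1-\delta\leq n^\star/N\leq1+\delta$, with and without adjustment.
The smaller of the two ratios is thus at least $(1-\delta)/(1+\delta)\geq1-2\delta$ times the larger.
They differ by at most $2\delta$.
\end{proof}

The same pair $(R,Q)$ gives the bound quoted in the Discussion for $\alpha=0.025$ and $\beta=0.2$.
If $\eta\geq0.4$, data processing gives $n\la/N\geq\kl(0.4,0.025)>\la/5$.
Otherwise it gives $n\lb/N\geq\kl(0.6,0.2)>\lb/5$.

\subsection{Proof of Proposition \ref{prop:universal} (Attainment by a Single Confidence Region)}

\begin{proof}
Coverage follows from Markov's inequality and $\sum_k1/\{k(k+1)\}=1$.
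The region is determined by finitely many measurable events, so rejecting when it misses $\cM$ defines a level-$\alpha$ test.
Hence $\hat n\geq n^\star$.

A test that is valid for $\cM$ is valid for each $\{m\}\subseteq\cM$.
Proposition~\ref{prop:identity} for $\{m\}$ and continuity in $r$ give $\liminf n^\star/\la\geq N(\{m\};1,r)$.
Thus $\liminf n^\star/\la\geq\overline N$, where $\overline N=\overline N_\adj(\cM;1,r)$.

It remains to bound $\hat n$ when $\overline N<\infty$.
Fix $t>\overline N$ and $0<\tau<1/t$.
For each $m\in\cM$, choose $\rho_m>0$ and $B^{(m)}\in\cB(\{m\})$ with
\[
-\log\E\{(B^{(m)})^{-\rho_m}\}>(\rho_m+r)/t .
\]
We may take its intercept $u$ to be a step function on one of the partitions.
To see this, replace $u$ by its $P$-conditional mean on each cell, using any value of $u$ on null cells.
The constraints defining $\cB(\{m\})$ are preserved.
By martingale and dominated convergence, so is the strict inequality on a fine enough partition.
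Rational approximation then gives an index $k(m)$ with
\[
e^{-\tau}B^{(m)}\leq B_{k(m)}\leq e^{-\tau/2}B^{(m)} .
\]
The left inequality implies $-\log\E B_{k(m)}^{-\rho_m}\geq(\rho_m+r)(1/t-\tau)$.
By \eqref{eq:valid}, the right inequality implies $B_{k(m)}\in\cB(\{m'\})$ for all $m'$ in
\[
U_m=\{m'\in[0,1]^K:\ m'_{ay}<e^{\tau/2}m_{ay}\text{ for all }a,y\}.
\]
These sets are relatively open.
They cover the closure of $\cM$, including points on the boundary of the cube, because every $m_{ay}$ is positive.
Choose a finite subcover, with associated indices $k_j$ and exponents $\rho_j$.

For $n\geq\max_jk_j$, the region misses $\cM$ unless $\prod_iB_{k_j}(O_i)<k_j(k_j+1)/\alpha$ for some $j$.
Take $n=\lceil(1+\tau)\la/(1/t-\tau)\rceil$.
By Markov's inequality, this event has probability at most
\[
\sum_j\{k_j(k_j+1)\}^{\rho_j}\exp\{\rho_j\la-(1+\tau)(\rho_j+r)\la\}
\leq C\exp\{-(r+\tau\min_j\rho_j)\la\},
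\]
where $C$ does not depend on $\alpha$.
Since $\lb=r\la+o(\la)$, the bound is below $\beta$ for small $\alpha$.
Thus $\limsup\hat n/\la\leq(1+\tau)/(1/t-\tau)$.
Let $\tau\downarrow0$ and then $t\downarrow\overline N$.
\end{proof}

\section{From Sample-Size Gain to First-Order Precision Gain}

\subsection{Proof of Corollary \ref{coro:local} (Recovery of the First-Order Identity)}
\label{app:local}

\begin{proof}
Write $\nu=\nu_\adj(c)$ and $D=2(\sqrt{\la}+\sqrt{\lb})^2$.
The efficient influence function
\[
\phi=c_A\{Y-p_A(X)\}/\pi_A+c\cdot\{p(X)-\mu\}
\]
is bounded, with mean zero and variance $\nu$.

\emph{Upper bound.}
Consider first the null $\{c\cdot m\leq c\cdot\mu-\varepsilon\}$.
For fixed $\kappa,\rho>0$ and small $\varepsilon$, the function $B=1+\kappa\varepsilon(\phi+\varepsilon)$ lies in $\cB$, and
\[
-\log\E B^{-\rho}=\varepsilon^2\{\rho\kappa-\rho(\rho+1)\kappa^2\nu/2\}+O(\varepsilon^3).
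\]
If $\nu>0$, take $\kappa=1/\{(\rho+1)\nu\}$.
Then \eqref{eq:dual} gives
\[
\limsup\varepsilon^2N\leq\inf_{\rho>0}2\nu(\rho\la+\lb)(1+1/\rho)=D\nu .
\]
If $\nu=0$, the same conclusion follows by letting $\kappa\to\infty$.

For general $f$, fix $\eta\in(0,1)$.
By differentiability, for small $\varepsilon$ each $m\in\cM_\varepsilon$ satisfies either $c\cdot(m-\mu)\leq-(1-\eta)\varepsilon$ or $|m_a-\mu_a|\geq\varepsilon/\eta$ for some $a$.
So $\cM_\varepsilon$ is covered by $2K+1$ half-spaces.
Since $N$ is nondecreasing in the null set,
\[
\limsup\varepsilon^2\overline N_\adj\leq D\max\Bigl\{\nu/(1-\eta)^2,\ \eta^2\max_a\nu_\adj(e_a)\Bigr\},
\]
where the $e_a$ are the coordinate vectors.
Let $\eta\downarrow0$.

\emph{Lower bound.}
We may assume $\nu>0$.
For small $\tau$, define $dP_\tau=(1-\tau\phi)\,dP$.
This is a trial law, because $\E(\phi\mid X,A)$ does not depend on $A$.
Its marginal risks $\mu(\tau)$ are affine in $\tau$.
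They satisfy $c\cdot\mu(\tau)=c\cdot\mu-\tau\nu$, because $\E(\phi\,c_AY/\pi_A)=\nu$.

With $\tau=(1+\eta)\varepsilon/\nu$ and small $\varepsilon$, the point $\mu(\tau)$ lies in both $\cM_\varepsilon$ and the half-space.
Take $Q=P_\tau$ and $R=P_{w\tau}$, where $w=\sqrt{\lb}/(\sqrt{\la}+\sqrt{\lb})$.
Taylor expansion gives
\[
\KL(R\|Q)=\{1+O(\tau)\}\frac{\tau^2\nu\la}{D},\qquad
\KL(R\|P)=\{1+O(\tau)\}\frac{\tau^2\nu\lb}{D}.
\]
Lemma~\ref{lem:intermediate} for the null $\{\mu(\tau)\}$ yields $N(\{\mu(\tau)\};\la,\lb)\geq\{1+O(\tau)\}D/(\tau^2\nu)$.
Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$.
The limit of the ratio follows by applying the result to a constant covariate.
\end{proof}

This also shows that $\delta_\alpha$ is nearly of the right order.
Take a constant covariate, $K=2$, $\pi_a=\mu_a=1/2$, $\beta=1/2$, and the null $m_1-m_0\leq-\varepsilon$.
Then $\nu=1$, and $M$ can be kept bounded as $\varepsilon\downarrow0$.
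The binomial test based on the number of participants with $A_i=Y_i$ is valid.
The central limit theorem gives $\limsup\varepsilon^2n^\star\leq z_\alpha^2\leq2\la$, where $z_\alpha$ is the upper normal quantile.
Hence $\limsup n^\star/N\leq\{1+\sqrt{(\log2)/\la}\}^{-2}$, and $\delta_\alpha$ cannot be replaced by $o(\la^{-1/2})$ in the lower bound.

\subsection{Proof of Corollary \ref{coro:zero} (Absence of Gain)}

\begin{proof}
Jensen's inequality in \eqref{eq:N} gives $N_\adj\leq N_\unadj$.
A bar over a law denotes a law of $(A,Y)$.
In particular, $\bar P(a,y)=\pi_a\mu_{ay}$ and $\bar Q_m(a,y)=\pi_am_{ay}$.

We claim that exactly one pair $(\bar R,\bar Q_m)$ with $m\in\cM$ satisfies \eqref{eq:pair} in the unadjusted problem with $t=N_\unadj$.
We also claim that both of its laws have full support and that both inequalities are equalities.
Existence follows from Lemma~\ref{lem:intermediate}.

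If $\lb=0$, then $\bar R=\bar P$.
By the same lemma, $m$ minimizes $\KL(\bar P\|\bar Q_m)$ over $\cM$, with minimum $\la/N_\unadj$.
This function is strictly convex in the open cube and infinite on its boundary, which proves the claims.

If $\lb>0$, the pairs in question are the minimizers of
\[
\max\{\KL(\bar R\|\bar Q_m)/\la,\ \KL(\bar R\|\bar P)/\lb\},
\]
and the minimum is $1/N_\unadj$.
Both terms are jointly convex.
By separation in $\R^2$, some convex combination of them is at least $1/N_\unadj$ wherever both are finite.
Both weights are positive, since either term can be made zero with the other finite.
At any minimizer, both terms therefore equal $1/N_\unadj$.
Moreover, for one fixed $s\in(0,1)$, every minimizer also minimizes
\[
(1-s)\KL(\bar R\|\bar Q_m)+s\KL(\bar R\|\bar P).
\]
For given $m$, this is uniquely minimized by $\bar R\propto\bar P^s\bar Q_m^{1-s}$, with value $-\log\sum_{a,y}\pi_a\mu_{ay}^sm_{ay}^{1-s}$.
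The sum is strictly concave in $m$.
It has slope $+\infty$ from any boundary point of the cube in the direction of $m^\circ$.
Its maximizer over $\cM$ is thus unique and lies in the open cube, and the claims follow.

Call the unique pair $(\bar R^\star,\bar Q_{m^\star})$.
Lemma~\ref{lem:intermediate}, applied to one-point nulls, shows that $m^\star$ is the unique maximizer in the statement.
Define $Q^\star$ by $dQ^\star/dP=m^\star_{AY}/\mu_{AY}$.
Under $Q^\star$, the density of $X$ given $A=a$, relative to its law under $P$, is
\[
p_a(x)\frac{m_a^\star}{\mu_a}+\{1-p_a(x)\}\frac{1-m^\star_a}{1-\mu_a}=1-\frac{c_a^\star\{p_a(x)-\mu_a\}}{\pi_a}.
\]
By \eqref{eq:G}, $Q^\star$ is a trial law if and only if $\cG(c^\star)=0$.

Suppose $\cG(c^\star)=0$, and define $R$ by $dR/dP=\bar R^\star(A,Y)/\bar P(A,Y)$.
The pair $(R,Q^\star)$ has the same two divergences as its marginals.
Lemma~\ref{lem:intermediate} gives $N_\adj\geq N_\unadj$.

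Conversely, suppose $N_\adj=N_\unadj$, and take $(R,Q)$ satisfying \eqref{eq:pair} at this value.
By data processing, the marginals also satisfy \eqref{eq:pair}.
They are therefore $(\bar R^\star,\bar Q_{m^\star})$ and satisfy it with equality.
By the chain rule for $\KL$ and full support of $\bar R^\star$, the conditional law of $X$ given $(A,Y)$ is the same under $P$, $R$ and $Q$.
Hence $Q^\star=Q$ is a trial law, and $\cG(c^\star)=0$.
\end{proof}

\subsection{Proof of Corollary \ref{coro:noeffect} (The Test of No Effect)}

\begin{proof}
By Proposition~\ref{prop:identity} and continuity at $r=0$, $n^\star/\la\to N(\cM;1,0)$.
By \eqref{eq:dual} and Jensen's inequality, letting $\rho\downarrow0$, the reciprocal of this limit is $\sup_{B\in\cB}\E\log B$.

For the present null, $h(\lambda)=\max(0,\lambda_0,\lambda_0+\lambda_1)$.
Given $B\in\cB$, increase $u_0$ until $\pi_1u_1+\pi_0u_0=1-h(\lambda)$ everywhere.
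Put $g=\pi_1u_1$ and $\gamma=h(\lambda)-\lambda_0\geq0$.
For $y\in\{0,1\}$,
\begin{align*}
0<\pi_1B(x,1,y)&=g(x)+\lambda_1y\leq g(x)+\gamma y,\\
0<\pi_0B(x,0,y)&=1-h(\lambda)-g(x)+\lambda_0y\leq1-g(x)-\gamma y .
\end{align*}
Thus $B$ is dominated by one of the ratios in \eqref{eq:L}.
Conversely, if $B$ is one of those ratios, then $(1-\tau)B+\tau\in\cB$ for $0<\tau<1$.
This proves \eqref{eq:L}.

With a constant covariate, the best choice of $g+\gamma y$ is $P(A=1\mid Y=y)$.
It is admissible because $\mu_1>\mu_0$, and it yields the mutual information.

For $\lb=0$, the point $m^\star$ minimizes $\sum_a\pi_a\kl(\mu_a,m_a)$ subject to $m_1\leq m_0$.
Therefore $m_1^\star=m_0^\star=\pi_1\mu_1+\pi_0\mu_0$, and
\[
(c_1^\star,c_0^\star)=\pi_1\pi_0(\mu_1-\mu_0)\left(\frac1{\mu_1(1-\mu_1)},\ -\frac1{\mu_0(1-\mu_0)}\right).
\]
This is a positive multiple of the gradient of the marginal odds ratio.
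Corollary~\ref{coro:zero} completes the proof.
\end{proof}

\end{document}
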